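\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\hth}{\hat\theta_T}
\newcommand{\II}{\mathrm{II}}

\title{Twisted Gaussian limits of prequential posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prequential posteriors update a forecasting model through its cumulative predictive loss. Their Bernstein--von Mises theorem requires the average risk to converge to a function with a unique minimizer and a positive definite Hessian. For a misspecified model in a changing environment, each of these requirements can fail. We determine the shape of the posterior without any of them. For smooth, weakly dependent, possibly non-stationary losses with nondegenerate noise, the posterior merges in total variation with a \emph{twisted Gaussian}: the image of its Laplace approximation under an explicit quadratic shear. The shear vanishes if the optimal parameters form a set of length zero, so the Gaussian approximation needs neither a unique optimum nor a nonsingular limiting Hessian. If they form a curved manifold, the shear is given by the second fundamental form and the Gaussian approximation fails. The proof uses equicontinuous fourth derivatives, and bounded fourth derivatives are shown not to suffice. The results follow from a pathwise theorem that contains the existing one. After a random linear perturbation of the loss, they also cover arbitrarily dependent data and non-identifiable generative networks.
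\end{abstract}

\section{Introduction}

A forecasting model has to be updated as observations arrive, and for deep generative forecasting models (DGFMs) there is no likelihood with which to do this. Sinha Roy, Everitt, Robert and Dutta \cite{SERD} combine loss-based updating \cite{BHW} with Dawid's prequential approach \cite{Dawid}, and reweight the prior by the exponential of the negative cumulative forecast loss. Their main result \cite[Theorem 4]{SERD} is a Bernstein--von Mises (BvM) theorem for this \emph{prequential posterior}. It assumes that the average predictive risk converges (their A4), that the limit has a single well-separated minimizer (A7 and A12), and that the limiting Hessian is positive definite (A10).

These are assumptions on the unknown data-generating process, and a good parametrization does not secure them. A drifting signal prevents the risk from converging. A misspecified model can have several best approximations to the truth, or a continuum of them, even when it is identifiable. A unique optimum with nondegenerate curvature is nevertheless assumed in the classical BvM theorems for misspecified and generalized posteriors \cite{CH,KV,Miller}, and in recent versions for M-posteriors \cite{MAR}, time series \cite{LS} and log-concave posteriors \cite{Brunel}.

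Less is known without this assumption. Concentration near the set of optimal parameters goes back to Berk \cite{Berk}; see also \cite{BM} and, for dependent data, \cite{Mildner}. Such results do not give the shape of the posterior. Laplace's method near a set of minimizers \cite{Hwang,Ievlev} treats a fixed function, and so omits the sampling noise that decides where on this set the posterior settles. Singular learning theory \cite{Wbook} covers models in which the variance of the excess loss is bounded by a multiple of its mean. The closest works to ours are two that go beyond that condition, both for independent and identically distributed (IID) data. Watanabe \cite{W10} analyses a one-dimensional example with a quartic risk, in which the noise creates curvature, and leaves the general case open. Nagayasu and Watanabe \cite{NW} expand the free energy when there are finitely many optimal distributions.

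In this work we show that, with nondegenerate noise, one family of shapes describes the posterior whatever the geometry of the risk. After $T$ observations the noise forces curvature of order at least $T^{1/2}$ at the empirical minimizer, so the posterior has width at most of order $T^{-1/4}$. Over that distance a curved valley leaves its tangent by $T^{-1/2}$, which is also the width of the valley. A quadratic bend can therefore survive in the limit. We prove that no other departure from normality does. Twisted Gaussians are familiar test distributions for samplers \cite{HST}. Third derivatives also appear in skewed BvM theorems \cite{DPS}, but there the model is regular and the correction tends to zero.

Several ideas in the proof come from elsewhere. Our pathwise condition is an asymptotic relative of tilt stability \cite{PR}. Generic linear perturbations are known to regularize the minimizers of semi-algebraic functions \cite{DIL}, and we use a quantitative version in the spirit of \cite{YC}. Our localization step combines leave-one-out stability \cite{BE} with the stabilizing effect of random perturbations on non-convex minimizers \cite{SN}.

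Our contributions are the following.
\begin{enumerate}
\item A pathwise twisted BvM theorem that contains \cite[Theorem 4]{SERD} and gives a necessary and sufficient criterion for the limit to be Gaussian (Theorem~\ref{th:path}).
\item The same conclusion, in probability, with no convergence, uniqueness or curvature assumption on the risk. It holds for weakly dependent losses (Theorem~\ref{th:main}) and, after a random perturbation, for arbitrary data (Theorem~\ref{th:tilt}).
\item A geometric description of the twist (Corollary~\ref{cor:iid}), and examples showing that the smoothness, dependence and noise assumptions cannot be omitted.
\end{enumerate}

Section~\ref{sec:results} states the results. Section~\ref{sec:practice} gives applications and counterexamples, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Prequential posteriors without a regular optimum}\label{sec:results}

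\subsection{Prequential posteriors and twisted Gaussians}

Let $\Theta\subset\R^p$ be compact, and let $\ell_t(\theta)$ be the loss of the forecast of $Y_t$ made from $Y_{1:t-1}$ with parameter $\theta$. We assume that it is continuous in $\theta$. Given a prior density $\pi$, the prequential posterior is
\[
\Pi_T(d\theta)=z_T^{-1}e^{-L_T(\theta)}\pi(\theta)\,d\theta,\qquad
L_T=\sum_{t=1}^T\ell_t,\qquad z_T=\int_\Theta e^{-L_T(\theta)}\pi(\theta)\,d\theta .
\]
Let $A_T\to\infty$ be a possibly random normalization, and put $\bar L_T=L_T/A_T$. Let $\hth$ be a global minimizer of $L_T$. The observed Hessian $H_T=D^2L_T(\hth)$ has eigenvalues $\lambda_1\le\dots\le\lambda_p$ and orthonormal eigenvectors $e_1,\dots,e_p$. Any measurable choice of minimizer and eigenvectors is allowed.

When $\lambda_1>0$, define standardized coordinates and third derivatives by
\[
\eta_i=\sqrt{\lambda_i}\,\langle e_i,\theta-\hth\rangle,\qquad
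\kappa_{ijl}=\frac{D^3L_T(\hth)[e_i,e_j,e_l]}{\sqrt{\lambda_i\lambda_j\lambda_l}} .
\]
The \emph{twisted Gaussian} $\Gamma_T$ is the law of $\theta$ when $\eta=\Psi_T(Z)$, where $Z\sim\mathcal N(0,I_p)$ and
\begin{equation}\label{eq:shear}
\Psi_T(Z)_l=Z_l-\frac12\sum_{i,j<l}\kappa_{ijl}Z_iZ_j,\qquad l=1,\dots,p .
\end{equation}
The map $\Psi_T$ is triangular and preserves volume. We measure the twist by $\kappa_T=\max_{i,j<l}|\kappa_{ijl}|$, with $\kappa_T=0$ if $p=1$. We write $\Delta_T$ for the total variation distance from $\Pi_T$ to the set of \emph{all} Gaussian laws on $\R^p$.

\paragraph{An example}
Suppose that the $Y_t$ are IID $\mathcal N((0,0,h),I_3)$ and that we forecast with $\mathcal N(\mu(\theta),I_3)$, where $\mu(\theta)=(\theta_1,\theta_2,|\theta|^2)$ and $\theta$ ranges over a large disc. The model is identifiable and has nonsingular Fisher information. Under the logarithmic loss the risk is, up to a constant,
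\[
\tfrac12|\theta|^4+(\tfrac12-h)|\theta|^2 .
\]
The theorem of \cite{SERD} applies only when $h<1/2$. At $h=1/2$ the Hessian vanishes at the minimizer, and for $h>1/2$ the minimizers form a circle. Our results show that the posterior is still asymptotically Gaussian at $h=1/2$, and that it has a non-vanishing twist for $h>1/2$.

\subsection{A pathwise Bernstein--von Mises theorem}

Define the rescaled loss and its convex conjugate by
\[
U_T(u)=L_T(\hth+A_T^{-1/4}u)-L_T(\hth),\qquad
U_T^*(w)=\sup_u\{\langle w,u\rangle-U_T(u)\},
\]
with $U_T(u)=+\infty$ when $\hth+A_T^{-1/4}u\notin\Theta$. Consider the following assumptions, in which all sets and constants may depend on the sample path.

\begin{enumerate}[label=\textbf{B\arabic*}]
\item\label{B1} There are a compact set $K$ and an open set $E$ with $K\subset E\subset\Theta$ and $\dist(\hth,K)\to0$. The prior density is continuous and positive at each point of $K$.
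\item\label{B2} For large $T$, the Hessians $D^2\bar L_T$ are uniformly bounded on $E$, and one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item the derivatives $D^4\bar L_T$ are uniformly bounded and uniformly equicontinuous on $E$;
\item the derivatives $D^3\bar L_T$ are continuous and uniformly bounded on $E$, and $\liminf_T\lambda_1/A_T>0$.
\end{enumerate}
\item\label{B3} There is a bounded sequence of positive semidefinite matrices $\Sigma_T$ such that $U_T^*(w)-\frac12w'\Sigma_Tw\to0$ for each $w\in\R^p$.
\end{enumerate}

\begin{theorem}\label{th:path}
On every sample path on which \ref{B1}--\ref{B3} hold, the following are true.
\begin{enumerate}[label=(\roman*)]
\item $\liminf_T\lambda_1/\sqrt{A_T}>0$ and $\limsup_T\kappa_T<\infty$.
\item $\TV(\Pi_T,\Gamma_T)\to0$. In particular, $\Pi_T(|\theta-\hth|>M_TA_T^{-1/4})\to0$ whenever $M_T\to\infty$.
\item $z_T=(1+o(1))\,(2\pi)^{p/2}(\det H_T)^{-1/2}\,\pi(\hth)\,e^{-L_T(\hth)}$.
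\item Along any subsequence, the three statements
\[
\kappa_T\to0,\qquad \TV\big(\Pi_T,\mathcal N(\hth,H_T^{-1})\big)\to0,\qquad \Delta_T\to0
\]
are equivalent. They hold if $\Sigma_T\to0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:path}.

\begin{remark}
Suppose that $\bar L_T(\theta)-\bar L_T(\hth)\ge c_T|\theta-\hth|^2$ on $\Theta$. Then $0\le U_T^*(w)\le|w|^2/(4c_T\sqrt{A_T})$, so \ref{B3} holds with $\Sigma_T=0$ as soon as $c_T\sqrt{A_T}\to\infty$.

This shows that Theorem~\ref{th:path} contains \cite[Theorem 4]{SERD}, where $A_T\to\infty$ and $\theta^*\in\operatorname{int}\Theta$ are implicit. Their consistency lemma, A8 and A11 give \ref{B1} with $K=\{\theta^*\}$. Their A9 and A10 give \ref{B2}(b) on a small ball, and $H_T/A_T\to H^*$. Taylor's formula near $\hth$ and A12 elsewhere give the growth bound with a constant $c_T$. Parts (ii)--(iv) then yield their three conclusions.
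\end{remark}

\subsection{Removing the assumptions on the limiting risk}

Our main result is that sampling noise produces \ref{B3} by itself. Take $A_T=T$ and $R_T=\E L_T$. Write $K^\varepsilon$ for the closed $\varepsilon$-neighbourhood of $K$, and $\|f\|_{C^k}=\max_{j\le k}\sup_\Theta\|D^jf\|$. Let $\beta(j)$ be the supremum over $t$ of the total variation distance between the joint law of $((\ell_u)_{u\le t},(\ell_u)_{u\ge t+j})$ and the product of its two marginals.

\begin{enumerate}[label=\textbf{C\arabic*}]
\item\label{C1} $\Theta$ is compact and convex, $\ell_t\in C^4(\Theta)$, and $\sup_t\E\|\ell_t\|_{C^4}^q<\infty$ for some $q>2$. Moreover,
\[
\omega(\delta):=\sup_t\E\sup_{|\theta-\theta'|\le\delta}\|D^4\ell_t(\theta)-D^4\ell_t(\theta')\|\longrightarrow0\quad\text{as }\delta\to0 .
\]
\item\label{C2} $\sum_{j\ge1}\beta(j)^{1-2/q}<\infty$.
\item\label{C3} There is a compact set $K\subset\operatorname{int}\Theta$, at each point of which $\pi$ is continuous and positive, such that for every $\varepsilon>0$,
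\[
T^{-1/2}\Big(\inf_{\Theta\setminus K^\varepsilon}R_T-\min_\Theta R_T\Big)\longrightarrow\infty .
\]
\item\label{C4} There are $c_0,\varepsilon_0,m_0>0$ such that, for all $\theta,\theta'\in K^{\varepsilon_0}\subset\Theta$ and all intervals of integers $I$ with $|I|\ge m_0$,
\[
\Var\sum_{t\in I}\{\ell_t(\theta)-\ell_t(\theta')\}\ge c_0\,|I|\,|\theta-\theta'|^2 .
\]
\end{enumerate}

\begin{remark}
Assumption~\ref{C3} only keeps the near-optimal parameters away from the boundary and inside the support of the prior. Within $K$ the risk may be flat, may have infinitely many minimizers, and may keep changing with $T$. No stationarity is assumed.
\end{remark}

We say that $K$ has \emph{length zero} if it can be covered by open balls whose radii have an arbitrarily small sum. Finite and countable sets have this property.

\begin{theorem}\label{th:main}
Suppose that \ref{C1}--\ref{C4} hold. Then $P(\lambda_1>0)\to1$, $\lambda_1^{-1}=O_P(T^{-1/2})$, $\kappa_T=O_P(1)$, and
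\[
\TV(\Pi_T,\Gamma_T)\longrightarrow0\quad\text{in probability}.
\]
The concentration bound, the expansion of $z_T$ and the equivalences in Theorem~\ref{th:path} also hold in probability. If $p=1$, or if $K$ has length zero, then
\[
\TV\big(\Pi_T,\mathcal N(\hth,H_T^{-1})\big)\longrightarrow0\quad\text{in probability}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. If $R_T/T$ converges uniformly to a function with a unique interior minimizer $\theta^*$, we may take $K=\{\theta^*\}$. The Gaussian approximation then holds however degenerate the minimum is.

For IID data, \ref{C4} reduces to identifiability conditions on the loss, and the twist has a geometric meaning.

\begin{corollary}\label{cor:iid}
Let the $\ell_t$ be IID in $C^4(\Theta)$, with $\Theta$ compact and convex and $\E\|\ell_1\|_{C^4}^q<\infty$ for some $q>2$. Let $K$ be the set of minimizers of $R=\E\ell_1$. Suppose that $K\subset\operatorname{int}\Theta$ and that $\pi$ is continuous and positive at each point of $K$. Suppose also that $P(\ell_1(\theta)\ne\ell_1(\theta'))>0$ for distinct $\theta,\theta'\in K$, and that $\E\,\nabla\ell_1\nabla\ell_1'$ is nonsingular on $K$. Then \ref{C1}--\ref{C4} hold.

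Assume in addition that $K$ is a $C^2$ manifold without boundary of dimension $k\ge1$, on which $D^2R$ has rank $p-k$. Let $\II$ be its second fundamental form at the point nearest to $\hth$, with arguments projected on the tangent space. Then, for $i,j\le k<l$,
\begin{equation}\label{eq:II}
\kappa_{ijl}=-\Big(\frac{\lambda_l}{\lambda_i\lambda_j}\Big)^{1/2}\langle\II(e_i,e_j),e_l\rangle+o_P(1),
\end{equation}
and the square root is bounded away from $0$ and $\infty$ in probability. If the second fundamental form vanishes at no point of $K$, then $\Delta_T$ is bounded away from zero in probability.
\end{corollary}

\subsection{Arbitrary data and non-identifiable models}

Assumption~\ref{C4} excludes exact symmetries, such as permutations of the hidden units of a network. Both \ref{C2} and \ref{C4} can be dropped if the forecaster supplies the noise.

\begin{theorem}\label{th:tilt}
Let $\Theta$ be compact and convex, and let the data have any law. Suppose that, almost surely, $(\bar L_T)$ is relatively compact in $C^4(\Theta)$ and \ref{C3} holds with $L_T$ and $A_T$ in place of $R_T$ and $T$. Fix $\sigma>0$ and let $\zeta\sim\mathcal N(0,I_p)$ be independent of the data. Then the conclusions of Theorem~\ref{th:main}, with $A_T$ in place of $T$, hold when $\Pi_T$, $\hth$, $H_T$ and $\Gamma_T$ are built from the loss
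\[
L_T(\theta)-\sigma\sqrt{A_T}\,\langle\zeta,\theta\rangle .
\]
\end{theorem}

The perturbation changes $\bar L_T$ by $O_P(A_T^{-1/2})$, the usual order of sampling error. Corollary~\ref{cor:iid} and Theorem~\ref{th:tilt} are proved in Appendix~\ref{app:rest}.

\section{Twisted Gaussian limits in practice}\label{sec:practice}

\subsection{State space models}

Suppose that $Y_t=x_t+\epsilon_t$, where the errors are independent of each other and of the latent signal $(x_t)$, and that each forecast uses a fixed number of past observations. Given the signal, $\beta(j)=0$ for large $j$. So \ref{C2} holds conditionally, even if the signal is chaotic, non-ergodic or long-range dependent. If \ref{C1}, \ref{C3} and \ref{C4} hold conditionally for almost every signal, Theorem~\ref{th:main} applies conditionally, and hence unconditionally by dominated convergence.

For instance, take $\ell_t(\theta)=\frac12|Y_t-\mu(\theta)|^2$ as in our first example, with standard Gaussian errors and any signal satisfying $|x_t|\le M$. Let $K$ and $\Theta$ be the centred discs of radii $2M+1$ and $2M+2$, with a uniform prior. Then \ref{C1} is immediate, \ref{C3} follows by comparison with $\theta=0$, and \ref{C4} holds with $c_0=1$ because $|\mu(\theta)-\mu(\theta')|\ge|\theta-\theta'|$. The averages of the signal need not converge.

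For $x_t=(0,0,3/2)$ the twist can be computed. Up to a constant,
\[
L_T(\theta)=\tfrac T2(|\theta|^2-1)^2-\sqrt T\,(G_1\theta_1+G_2\theta_2+G_3|\theta|^2),\qquad G\sim\mathcal N(0,I_3).
\]
Put $\varrho=(G_1^2+G_2^2)^{1/2}$. Then $e_1$ is tangential and $e_2$ can be taken radial and outward. Up to factors $1+o_P(1)$, we have $\lambda_1=\varrho\sqrt T$, $\lambda_2=4T$ and $D^3L_T(\hth)[e_1,e_1,e_2]=4T$. The standardized posterior therefore merges with the law, given $\varrho$, of
\[
(Z_1,\;Z_2-Z_1^2/\varrho).
\]

\subsection{Deep generative forecasting models}

Consider forecasts $X=h_\theta(Y_{t-k:t-1},W)+W'$. Here $h$ is a network with smooth activations, the observations and the latent noise $W$ are bounded, and $W'$ is independent nondegenerate Gaussian noise. Use the energy score $\ell_t(\theta)=2\E|X-Y_t|-\E|X-X'|$, where the expectations are over independent forecasts $X,X'$.

Convolution with a Gaussian density makes $|\cdot|$ smooth, so the $\ell_t$ are uniformly bounded in $C^5(\Theta)$. Thus $(L_T/T)$ is relatively compact in $C^4(\Theta)$ for every data sequence. For a positive continuous prior, the only remaining hypothesis of Theorem~\ref{th:tilt} is that the near-minimizers avoid the boundary. This can be enforced by adding to each $\ell_t$ a fixed smooth penalty that is large enough near $\partial\Theta$. The network need not be identifiable.

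\subsection{Sharpness of the assumptions}

In the following examples $\Theta=[-2,2]$, the prior is uniform and the $\epsilon_t$ are IID $\mathcal N(0,1)$. Since $p=1$, $\Gamma_T$ is Gaussian.

\paragraph{Bounded fourth derivatives do not suffice}
Let $T_0=0$ and $T_k=2^{2^k}$. For $T_{k-1}<t\le T_k$, put
\[
\ell_t(\theta)=(|\theta|-1)_+^5+\tfrac12(\sqrt t-\sqrt{t-1})\theta^2+T_k^{-1}\cos(T_k^{1/4}\theta)-\epsilon_t\theta .
\]
All of \ref{C1}--\ref{C4} hold with $K=[-1,1]$, except that $\omega(\delta)\not\to0$. Take $T=T_k$, $G=T^{-1/2}\sum_{t\le T}\epsilon_t$ and $u=T^{1/4}(\theta-G)$. As a function of $u$, the sum of the cosines from earlier blocks has Lipschitz constant at most $kT^{-1/8}\to0$. On the event $|G|\le1/2$, the posterior law of $u$ is therefore within $o(1)$ of the law with density proportional to
\[
\exp\{-u^2/2-\cos(u+\phi)\},\qquad \phi=T^{1/4}G .
\]
These laws form a family that is compact in total variation and contains no Gaussian. Hence $\Delta_T\not\to0$ in probability. In particular, the third derivative bound A9 of \cite{SERD} is not enough once the optimum may be irregular.

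\paragraph{Neither \ref{C2} nor \ref{C4} can be omitted}
Let $\ell_t(\theta)=\theta^4-Y_t\theta$. If $Y_t=\epsilon_t-\epsilon_{t-1}$, only \ref{C4} fails. Then $\sum_{t\le T}Y_t=O_P(1)$, and the posterior law of $T^{1/4}\theta$ has a limiting density proportional to $e^{-u^4}$. If $Y_t=X_0\epsilon_t$ with an independent $X_0\sim\mathrm{Bernoulli}(1/2)$, only \ref{C2} fails, and the same limit occurs on $\{X_0=0\}$.

\paragraph{Almost sure convergence can fail}
Let $\ell_t(\theta)=(\theta^2-1)^2-\epsilon_t\theta$, which satisfies \ref{C1}--\ref{C4}. By recurrence, $|\sum_{t\le T}\epsilon_t|\le1$ infinitely often. At those times the posterior concentrates near $\{-1,1\}$ and gives each of the two neighbourhoods a mass bounded away from zero. So $\limsup_T\Delta_T>0$ almost surely.

\section{Conclusion}\label{sec:conclusion}

We have shown that the asymptotic shape of a prequential posterior can be determined without a limiting risk, a unique optimum or a positive definite limiting Hessian. The shape is a twisted Gaussian, computed from the second and third derivatives of the observed loss. It is Gaussian for optimal sets of length zero, and non-Gaussian for curved manifolds of optima.

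In place of the assumptions on the risk, Theorem~\ref{th:main} uses a fourth derivative, weak dependence and nondegenerate noise, and it gives convergence in probability. The examples show that none of these changes can simply be undone. The dimension is fixed throughout, we give no rate of convergence in total variation, and exact symmetries are covered only through the perturbed loss of Theorem~\ref{th:tilt}. These points are left for future work.

\appendix

\section{Proof of Theorem~\ref{th:path}}\label{app:path}

The proof applies to any deterministic sequence of continuous functions $L_T$ satisfying \ref{B1}--\ref{B3}. We start from an arbitrary subsequence and extract further subsequences as needed. Throughout, $T$ is large and $C$ denotes constants independent of $T$.

We may assume that $\hth\to\theta_\infty\in K$ and $\Sigma_T\to\Sigma$. By convexity, $U_T^*(w)\to\frac12w'\Sigma w$ locally uniformly. Taking $w=Mu/|u|$ in the definition of $U_T^*$ shows that, for each $M>0$,
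\begin{equation}\label{eq:growth}
U_T(u)\ge M|u|-C_M\quad\text{for all }u .
\end{equation}
We may also assume that the bases $(e_i)$ converge. We write $u$, $w$ and $\Sigma_T$ in these bases, which preserves the locally uniform convergence. Fix $r_0>0$ such that the ball of radius $2r_0$ about $\theta_\infty$ lies in $E$ and $\pi$ is bounded on it. Note that $\nabla L_T(\hth)=0$ and that $H_T$ is positive semidefinite.

\subsection{The local limit under \ref{B2}(a)}

\paragraph{Step 1: the cubic term}
Put $a_i=\lambda_i/\sqrt{A_T}$, $|u|_a^2=\sum_ia_iu_i^2$ and $c_T(u)=\frac16D^3U_T(0)[u,u,u]$. Since $D^4U_T(u)=D^4\bar L_T(\hth+A_T^{-1/4}u)$, there is a constant $M_0$ such that
\begin{equation}\label{eq:taylor}
\big|U_T(u)-\tfrac12|u|_a^2-c_T(u)\big|\le M_0|u|^4\qquad\text{for }|u|\le r_0A_T^{1/4}.
\end{equation}
By the bound on the Hessians, we may also assume that $|u|_a\le M_0A_T^{1/4}|u|$ for all $u$.

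We argue as in Glaeser's inequality \cite{Glaeser}. Since $U_T(\pm\tau u)\ge0$,
\[
|c_T(u)|\le\frac{|u|_a^2}{2\tau}+M_0\tau|u|^4\qquad\text{whenever }0<\tau|u|\le r_0A_T^{1/4}.
\]
If $|u|_a>0$, the value $\tau=r_0|u|_a/(M_0|u|^2)$ is admissible. Otherwise let $\tau\to0$. In both cases
\begin{equation}\label{eq:cubic}
|c_T(u)|\le C|u|_a|u|^2\qquad\text{for all }u\in\R^p .
\end{equation}
With \eqref{eq:taylor} this gives $U_T(u)\ge\frac14|u|_a^2-C|u|^4$. By \eqref{eq:growth} we have $|u|\le C(1+U_T(u))$, and so
\begin{equation}\label{eq:dom}
|u|_a\le C(1+U_T(u))^2\qquad\text{for }|u|\le r_0A_T^{1/4}.
\end{equation}

\paragraph{Step 2: a polynomial limit}
We may assume that $a_1,\dots,a_k$ have finite limits $a_1^\infty,\dots,a_k^\infty$ and that $a_{k+1},\dots,a_p\to\infty$, where $0\le k\le p$. For $(x,y)\in\R^k\times\R^{p-k}$, put
\[
u_T(x,y)=\big(x,\;a_{k+1}^{-1/2}y_1,\dots,a_p^{-1/2}y_{p-k}\big).
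\]
On bounded sets, $|u_T(x,y)|_a$ is bounded and $u_T(x,y)\to(x,0)$. By \eqref{eq:cubic}, the cubic forms $c_T\circ u_T$ have bounded coefficients. We may assume that they converge to a cubic form $c$, which then satisfies $|c(x,y)|\le C(|x|+|y|)|x|^2$. A polynomial with this bound is affine in $y$. Hence
\[
c(x,y)=c(x,0)+\langle y,\tilde b(x)\rangle
\]
for a homogeneous quadratic map $\tilde b$.

We may also assume that the quartic Taylor terms of $U_T$ converge to a quartic form $d$. By equicontinuity, the remainder after the quartic term tends to zero locally uniformly. Completing the square gives, locally uniformly,
\begin{equation}\label{eq:poly}
U_T(u_T(x,y))\longrightarrow\tfrac12|y+\tilde b(x)|^2+Q(x),
\end{equation}
where
\[
Q(x)=\tfrac12\sum_{i\le k}a_i^\infty x_i^2+c(x,0)+d(x,0)-\tfrac12|\tilde b(x)|^2 .
\]

\paragraph{Step 3: $Q$ is a positive definite quadratic form}
Fix $v\in\R^k$ and put $w=(v,0)$. A maximizer $u$ in the definition of $U_T^*(w)$ satisfies $U_T(u)\le|w||u|$. By \eqref{eq:growth}, both $|u|$ and $U_T(u)$ are bounded, and by \eqref{eq:dom} so is $|u|_a$. The maximizers are therefore bounded in the coordinates $(x,y)$, and we can pass to the limit using \eqref{eq:poly}. Writing $\Sigma_0$ for the leading $k\times k$ block of $\Sigma$, we obtain
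\[
\max_x\{\langle v,x\rangle-Q(x)\}=\tfrac12v'\Sigma_0v\qquad\text{for all }v\in\R^k,
\]
and the maximum is attained.

If $\Sigma_0v=0$, then $Q(v)\ge\tau|v|^2$ for every $\tau>0$, so $v=0$. Thus $\Sigma_0$ is positive definite. A maximizer $x$ is a subgradient of the right-hand side at $v$, so it equals $\Sigma_0v$. Hence $Q(\Sigma_0v)=\frac12v'\Sigma_0v$ for all $v$, that is, $Q(x)=\frac12x'\Sigma_0^{-1}x$. Comparing homogeneous parts gives
\[
a_i^\infty>0\ \ (i\le k),\qquad c(x,0)=0,\qquad Q(x)=\tfrac12\sum_{i\le k}a_i^\infty x_i^2 .
\]
In particular, $\liminf a_1>0$. Also, $\Sigma=0$ forces $k=0$.

\paragraph{Step 4: standardized coordinates}
We have $\eta_i=\sqrt{a_i}\,u_i$. Split $\eta=(\eta^{(1)},\eta^{(2)})\in\R^k\times\R^{p-k}$, and let $W_T(\eta)=L_T(\theta)-L_T(\hth)$. By Steps 2 and 3, there is a homogeneous quadratic map $b$ such that
\begin{equation}\label{eq:W}
\begin{aligned}
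W_T(\eta)&\longrightarrow W(\eta):=\tfrac12|\eta^{(1)}|^2+\tfrac12|\eta^{(2)}+b(\eta^{(1)})|^2,\\
\tfrac16\sum_{i,j,l}\kappa_{ijl}\eta_i\eta_j\eta_l&\longrightarrow\langle\eta^{(2)},b(\eta^{(1)})\rangle .
\end{aligned}
\end{equation}
Since $|\eta|=|u|_a$, the bound \eqref{eq:dom} gives
\begin{equation}\label{eq:domW}
W_T(\eta)\ge C^{-1}|\eta|^{1/2}-1\qquad\text{when }|\theta-\hth|\le r_0 .
\end{equation}

\subsection{The local limit under \ref{B2}(b)}

Here $\lambda_1\ge A_T/C$, so $\kappa_{ijl}=O(A_T^{-1/2})$. For $|\theta-\hth|\le r_0$,
\[
\big|W_T(\eta)-\tfrac12|\eta|^2\big|\le CA_T|\theta-\hth|^3\le C|\theta-\hth|\,|\eta|^2 .
\]
After decreasing $r_0$, \eqref{eq:W} and \eqref{eq:domW} hold with $k=0$ and $b=0$.

\subsection{Convergence in total variation}

Part (i) follows from the lower bounds on $\lambda_1$ and from \eqref{eq:W}.

In the coordinates $\eta$, the posterior density is proportional to $\pi(\theta)e^{-W_T(\eta)}$, whose integral is $z_Te^{L_T(\hth)}(\det H_T)^{1/2}$. By \eqref{eq:growth} and $\int\pi\le1$, the region $|\theta-\hth|>r_0$ contributes at most $CA_T^{p/2}\exp(-r_0A_T^{1/4})\to0$ to this integral. On the remaining region, \eqref{eq:domW} permits dominated convergence. Hence
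\[
\pi(\theta)e^{-W_T(\eta)}\longrightarrow\pi(\theta_\infty)e^{-W(\eta)}\quad\text{in }L^1(d\eta).
\]
Since $\int e^{-W}=(2\pi)^{p/2}$, this proves (iii). It also shows that the posterior law of $\eta$ converges in total variation to the law of $\Psi(Z)$, where $\Psi(x,y)=(x,y-b(x))$.

By the second line of \eqref{eq:W}, $\kappa_{ijl}\to0$ unless exactly one index exceeds $k$. Moreover, $\frac12\sum_{i,j\le k}\kappa_{ijl}x_ix_j\to b_{l-k}(x)$ for $l>k$. So the coefficients of the map $\Psi_T$ in \eqref{eq:shear} converge to those of $\Psi$. Solving the triangular system shows that $\Psi_T^{-1}\to\Psi^{-1}$ pointwise. The density of $\Psi_T(Z)$ is the standard Gaussian density evaluated at $\Psi_T^{-1}(\eta)$, so Scheff\'e's lemma gives $\TV(\Pi_T,\Gamma_T)\to0$. The concentration bound follows from this and (i).

Finally, if $b=0$, all three quantities in (iv) tend to zero. This includes the case $\Sigma=0$. If $b\ne0$, then $\kappa_T$ has a positive limit and $W$ has degree four, so $\Psi(Z)$ is not Gaussian. The Gaussian laws are closed under total variation limits and affine maps, so the other two quantities have positive lower limits as well. This proves (iv). \qed

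\section{Proof of Theorem~\ref{th:main}}\label{app:main}

The argument uses only the bounds in \ref{C1}--\ref{C4}. It therefore applies also to triangular arrays of losses that satisfy these bounds uniformly and whose row lengths tend to infinity. Put $\xi_t=\ell_t-\E\ell_t$ and $S_I=\sum_{t\in I}\xi_t$.

\subsection{Estimates for mixing sums}

We use two standard facts. First, suppose that the law of $(X,X')$ is within total variation $\beta$ of the product of its marginals, and that $h(X,X')$ has $L^a$ norm at most $M$ under both laws, where $a>1$. By maximal coupling and H\"older's inequality,
\begin{equation}\label{eq:couple}
\text{the two expectations of $h$ differ by at most }2M\beta^{1-1/a}.
\end{equation}
Second, for an interval $I$,
\begin{equation}\label{eq:twosided}
(\ell_t)_{t\in I}\ \text{ and }\ (\ell_t)_{\dist(t,I)\ge j}\ \text{ are within total variation $3\beta(j)$ of independence.}
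\end{equation}
To see this, detach the future, then detach the past, and then rejoin the past and the future. Each operation costs at most $\beta(j)$.

The next lemma is classical in nature (compare \cite{DM}). We include a proof because the sequence is not stationary.

\begin{lemma}\label{lem:mix}
Under \ref{C1} and \ref{C2}, the following hold for intervals $I$.
\begin{enumerate}[label=(\roman*)]
\item $\E\|S_I\|_{C^2}^2\le C|I|$.
\item $|\E S_I(\vartheta)|\le C$ for every $\Theta$-valued measurable function $\vartheta$ of $(\ell_t)_{t\notin I}$.
\item Take any sequence of intervals $I$ with $m=|I|\to\infty$, and of linear functionals $\chi$ of norm at most one on $C^2(\Theta)$, such that $\Var\chi(S_I)\ge c_0m$. Then $\chi(S_I)/\{\Var\chi(S_I)\}^{1/2}$ converges in law to $\mathcal N(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\|f\|$ be the $L^{p+1}$ norm of the vector of partial derivatives of $f$ of order at most three. By Sobolev embedding, $\|f\|_{C^2}\le C\|f\|$, and clearly $\|f\|\le C\|f\|_{C^4}$. The space $L^{p+1}$ is $2$-smooth \cite{Pinelis}, which means that $\psi=\frac12\|\cdot\|^2$ has a Lipschitz derivative $\psi'$, with $\psi'(0)=0$. Write $S_t$ for the partial sums within $I$. Then
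\[
\E\psi(S_t)-\E\psi(S_{t-1})\le C\,\E\|\xi_t\|^2+\sum_{j\in I,\,j<t}\E\big(\psi'(S_j)-\psi'(S_{j-1})\big)[\xi_t].
\]
The $j$th variable in the sum is bounded by $C\|\xi_j\|\|\xi_t\|$. It would have mean zero if $\xi_t$ were independent of $(\ell_u)_{u\le j}$. By \eqref{eq:couple} with $a=q/2$, its mean is at most $C\beta(t-j)^{1-2/q}$. Summing over $j$ and $t$ proves (i).

(ii) If $t\in I$ is at distance $j$ from the complement of $I$, then \eqref{eq:couple} and \eqref{eq:twosided} give $|\E\xi_t(\vartheta)|\le C\beta(j)^{1-1/q}$. These bounds are summable.

(iii) We use Bernstein's blocking method. Since $\beta$ is nonincreasing and summable, $j\beta(j)\to0$. Choose $\varepsilon=\varepsilon_m\to0$ so slowly that $\varepsilon^2\sqrt m\to\infty$ and $\varepsilon^{-1}\sqrt m\,\beta(\lceil\varepsilon^2\sqrt m\rceil)\to0$.

Truncate $\chi(\xi_t)$ at $\varepsilon^{-1/2}$ and recentre. By \eqref{eq:couple}, the covariances at lag $j$ of both the truncated and the removed parts are at most $C\beta(j)^{1-2/q}$ in absolute value. Those of the removed parts also tend to zero uniformly, so the removed sum has variance $o(m)$.

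Now divide $I$ into alternating long and short blocks, of lengths $\lceil\varepsilon\sqrt m\rceil$ and $\lceil\varepsilon^2\sqrt m\rceil$. The short blocks contribute variance $O(\varepsilon m)$. The sums over the long blocks are jointly within total variation $o(1)$ of independent variables. Each is bounded by $O(\sqrt{\varepsilon m})$, and their cross covariances add up to $o(m)$. Lindeberg's theorem completes the proof.
\end{proof}

\subsection{Conjugates of polynomials}

For a polynomial $f$ on $\R^p$ of degree at most four, put
\[
\varphi_f(z)=\max_{|x|\le1}\{\langle z,x\rangle-f(x)\}.
\]
This function is convex and $1$-Lipschitz. The constants in the next lemma do not depend on the coefficients of $f$, which will be unbounded in our application.

\begin{lemma}\label{lem:tame}
Let $\mathcal Q\subset\R^p$ be a cube with sides parallel to the axes, and let $\delta>0$. There are $\tau\in(0,1)$ and $C_*<\infty$ with the following property. For each such $f$ there is a set $N_f\subset\mathcal Q$ whose $3\tau$-neighbourhood has Lebesgue measure at most $\delta$, and such that at each point of $\mathcal Q\setminus N_f$ the function $\varphi_f$ is locally $C^3$ with $\|D^2\varphi_f\|,\|D^3\varphi_f\|\le C_*$. The set $\{(f,z):z\in N_f\}$ is semi-algebraic.
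\end{lemma}

\begin{proof}
We use three standard facts \cite[Chapters 2, 3 and 7]{vdD}.
\begin{itemize}
\item Sets defined by first-order formulas in polynomial inequalities are semi-algebraic.
\item In a semi-algebraic family of subsets of $\R$, the number of connected components is bounded.
\item A semi-algebraic function on $\R^p$ is $C^3$ outside a closed set of measure zero.
\end{itemize}
Let $O_f$ be the open set of points near which $\varphi_f$ is $C^3$. It has full measure. This set, and the partial derivatives of $\varphi_f$ on it, are semi-algebraic jointly in $z$ and the coefficients of $f$.

Let $g$ be a partial derivative of $\varphi_f$ of order one or two. For $M_1,M_2>0$, consider the set
\[
\{z\in\mathcal Q\cap O_f:\ |g(z)|\le M_1,\ |\partial_ig(z)|>M_2\}.
\]
It meets each line in the $i$th coordinate direction in a number of intervals that is bounded independently of $f$, $M_1$, $M_2$ and the line. On each interval $\partial_ig$ has constant sign, so the interval has length at most $2M_1/M_2$. By Fubini's theorem, the set has measure at most $CM_1/M_2$.

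For $M\ge1$, let $N_f$ consist of the points of $\mathcal Q$ that lie outside $O_f$, or at which a second partial derivative exceeds $M$ in absolute value, or at which a third exceeds $M^2$. The first derivatives are bounded by one. Applying the last bound with $(M_1,M_2)=(1,M)$ and $(M,M^2)$ shows that $N_f$ has measure at most $C/M$.

Enlarge $N_f$ by taking Minkowski sums with the segment $[-3\tau,3\tau]$ in each coordinate direction in turn. Each intermediate set belongs to a semi-algebraic family, so its sections by lines have a bounded number of components. Each enlargement therefore adds measure at most $C\tau$. The final set contains the $3\tau$-neighbourhood of $N_f$, up to a null set, and has measure at most $C/M+C\tau$. Take $M$ large and $\tau$ small.
\end{proof}

\subsection{Verifying \ref{B3} in probability}

\begin{lemma}\label{lem:B3}
Assume \ref{C1}--\ref{C4} and fix $\delta>0$. There are events $\Omega_T$ with $\liminf P(\Omega_T)\ge1-3\delta$, and random positive semidefinite matrices $\Sigma_T$ bounded by a constant, such that for every $M$,
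\[
\mathbf 1_{\Omega_T}\sup_{|w|\le M}\big|U_T^*(w)-\tfrac12w'\Sigma_Tw\big|\longrightarrow0\quad\text{in probability}.
\]
If $K$ has length zero, then $\sup_{|w|\le M}U_T^*(w)\to0$ in probability.
\end{lemma}

\begin{proof}
We remove the noise of one block of slightly more than $\sqrt T$ observations, and show that restoring it acts as a Gaussian linear perturbation. Choose integers $m=m_T$ such that $s=\sqrt m/T^{1/4}$ satisfies
\begin{equation}\label{eq:s}
s\to\infty,\qquad s\le T^{1/16},\qquad s^4\omega(T^{-1/8})\to0 .
\end{equation}
Put $r=sT^{-1/4}$, so that $r\sqrt m=s^2$.

\paragraph{Step 1: a typical block has little influence}
Let $I_1,\dots,I_n$ be the first $n=\lfloor T/m\rfloor$ consecutive blocks of length $m$, and let $S=\sum_iS_{I_i}$. The function $F_i=L_T-S_{I_i}$ depends only on $(\ell_t)_{t\notin I_i}$. Let $\theta_i$ be a minimizer of $F_i$, chosen as a measurable function of $F_i$. Then
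\begin{equation}\label{eq:gain}
0\le g_i:=L_T(\theta_i)-L_T(\hth)\le S_{I_i}(\theta_i)-S_{I_i}(\hth).
\end{equation}
Summing over $i$ and using Lemma~\ref{lem:mix}(i) and (ii), we get
\[
\sum_{i\le n}\E g_i\le Cn+\E\sup_\Theta|S|\le Cn+C\sqrt T .
\]
Let $\iota$ be uniform on $\{1,\dots,n\}$ and independent of the data. Write $F$, $\vartheta$ and $g$ for $F_\iota$, $\theta_\iota$ and $g_\iota$, and put $G=m^{-1/2}S_{I_\iota}$. Since $\sqrt T/n\le2s^2$,
\begin{equation}\label{eq:Eg}
L_T=F+\sqrt m\,G,\qquad \E g\le Cs^2,\qquad \E\|G\|_{C^2}^2\le C .
\end{equation}
Define $G^\circ$ like $G$, but omit the first and last $\lfloor\sqrt m\rfloor$ terms of the block. By Lemma~\ref{lem:mix}(i), $\|G-G^\circ\|_{C^2}=o_P(1)$. By \eqref{eq:twosided}, given $\iota$, the pair $(F,G^\circ)$ is within total variation $o(1)$ of independence. These estimates are uniform in $\iota$. So are the applications of Lemma~\ref{lem:mix}(iii) below, because that statement holds along every sequence of intervals and functionals.

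\paragraph{Step 2: localization}
Fix $\Lambda\ge1$ and consider the compact set
\[
\mathcal S=\{\theta\in\Theta:\ F(\theta)-F(\vartheta)\le2\Lambda\sqrt m\,|\theta-\vartheta|\}.
\]
Let $\vartheta'$ be a point of $\mathcal S$ farthest from $\vartheta$, chosen measurably from $F$, and let $d=|\vartheta'-\vartheta|$. Comparing values with those at $\vartheta$ shows that, when $\|G\|_{C^1}\le\Lambda$ and $|w|\le\Lambda s$,
\begin{equation}\label{eq:trap}
\text{every minimizer of }\ \theta\mapsto L_T(\theta)-T^{1/4}\langle w,\theta\rangle\ \text{ lies in }\mathcal S .
\end{equation}
By Lemma~\ref{lem:mix}(i), $\sup_\Theta|F-R_T|=O_P(\sqrt T)$. Also $F\le\min F+C\sqrt m$ on $\mathcal S$. Hence \ref{C3} gives $P(\mathcal S\subset K^\varepsilon)\to1$ for each $\varepsilon>0$. In the same way, $\dist(\hth,K)=o_P(1)$.

By \ref{C4} and Lemma~\ref{lem:mix}(iii), there is $\alpha_\Lambda>0$ such that, for large $T$ and all distinct $\theta,\theta'\in K^{\varepsilon_0}$,
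\[
P\big(G^\circ(\theta')-G^\circ(\theta)\le-(2\Lambda+2)|\theta'-\theta|\;\big|\;\iota\big)\ge\alpha_\Lambda .
\]
Suppose that this event occurs for $(\theta,\theta')=(\vartheta,\vartheta')$ and that $\|G-G^\circ\|_{C^1}\le1$. Then
\[
g\ge L_T(\vartheta)-L_T(\vartheta')\ge-2\Lambda\sqrt m\,d+(2\Lambda+1)\sqrt m\,d=\sqrt m\,d .
\]
The points $\vartheta,\vartheta'$ are functions of $F$, which is asymptotically independent of $G^\circ$ given $\iota$. Therefore, for each $\rho>0$,
\begin{equation}\label{eq:loc}
\alpha_\Lambda\,P(d>\rho r)\le P(g>\rho s^2)+o(1).
\end{equation}
By \eqref{eq:Eg}, $d=O_P(r)$. Since $\Lambda$ is arbitrary, \eqref{eq:trap} also gives $|\hth-\vartheta|=O_P(r)$.

\paragraph{Step 3: sets of length zero}
Suppose in this step that $K$ has length zero. We show that $d=o_P(r)$.

Given a small $\varepsilon>0$, cover $K$ by finitely many open balls that meet $K$ and whose radii add up to at most $\varepsilon$. Two balls whose closures meet lie in a single ball of radius at most the sum of their radii. Merging repeatedly, we obtain disjoint closed balls $\Theta_1,\dots,\Theta_J\subset\Theta$ whose interiors cover $K$ and whose radii satisfy $\sum_jr_j\le\varepsilon$.

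Define $g_{ij}$ as in \eqref{eq:gain}, with both minimizations restricted to $\Theta_j$. If $\theta_i\in\Theta_j$, use it as the restricted minimizer of $F_i$. Since $S$ has mean zero at the centre of $\Theta_j$, every random point $\tilde\theta\in\Theta_j$ satisfies $|\E S(\tilde\theta)|\le r_j\E\|S\|_{C^1}$. The argument of Step 1 now gives $\sum_i\E g_{ij}\le Cn+Cr_j\sqrt T$. Hence
\[
\E\sum_{j\le J}g_{\iota j}\le CJ+C\varepsilon s^2 ,
\]
where $C$ does not depend on $\varepsilon$. By Step 2, with probability tending to one, $\vartheta$ and $\hth$ lie in the same ball $\Theta_j$, and then $g=g_{\iota j}$. Since $s\to\infty$, we get $\limsup P(g>\rho s^2)\le C\varepsilon/\rho$. Let $\varepsilon\to0$ and use \eqref{eq:loc}.

\paragraph{Step 4: reduction to a polynomial}
Choose $\Lambda$ such that $P(\|G\|_{C^1}>\Lambda)\le\delta$. Then choose $\rho$ such that $\limsup P(d>\rho r)\le\delta$. If $K$ has length zero, every $\rho>0$ will do. We work on the event
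\[
\Omega_T^0=\{\|G\|_{C^1}\le\Lambda,\ d\le\rho r,\ \vartheta\in K^{\varepsilon_0/2}\}.
\]
For large $T$, the ball of radius $\rho r$ about $\vartheta$ then lies in $\Theta$, and $\rho r\le T^{-1/8}$.

Let $f$ be the Taylor polynomial of degree four at $0$ of $x\mapsto\{F(\vartheta+\rho rx)-F(\vartheta)\}/(\rho s^2)$, and let $z=-\nabla G(\vartheta)$. On this ball, \ref{C1} shows that the Taylor remainder of $F$ is
\[
O_P\big(r^4\,T\omega(T^{-1/8})\big)=O_P\big(s^4\omega(T^{-1/8})\big).
\]
The error in linearizing $\sqrt m\,G$ is $O_P(\sqrt m\,r^2)=O_P(s^3T^{-1/4})$. Both are $o_P(1)$ by \eqref{eq:s}. Thus, uniformly in $|x|\le1$,
\[
L_T(\vartheta+\rho rx)-L_T(\vartheta)=\rho s^2\{f(x)-\langle z,x\rangle\}+o_P(1).
\]
Together with \eqref{eq:trap}, this gives, uniformly in $|w|\le\Lambda s$,
\begin{equation}\label{eq:Phi}
\Phi(w):=\max_{\theta\in\Theta}\big\{T^{1/4}\langle w,\theta-\vartheta\rangle-L_T(\theta)+L_T(\vartheta)\big\}=\rho s^2\varphi_f(z+w/s)+o_P(1).
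\end{equation}

\paragraph{Step 5: the perturbation avoids the exceptional set}
Apply Lemma~\ref{lem:tame} with $\mathcal Q=[-\Lambda-1,\Lambda+1]^p$ and with $(2\pi c_0)^{p/2}\delta$ in place of $\delta$. The resulting $\tau$ and $C_*$ do not depend on $\rho$.

Letting $\theta'\to\theta$ in \ref{C4} shows that $\operatorname{Cov}\nabla S_I(\theta)\succeq c_0|I|\,I_p$ for $\theta\in K^{\varepsilon_0/2}$ and $|I|\ge m_0$. Take any deterministic sequence of blocks and of such points $\theta$. By Lemma~\ref{lem:mix} and the Cram\'er--Wold device, $\nabla G^\circ(\theta)$ converges in law along a subsequence to some $\mathcal N(0,V)$ with $V\succeq c_0I_p$. The density of this limit is at most $(2\pi c_0)^{-p/2}$.

Weak convergence is uniform over $[0,1]$-valued functions with Lipschitz constant $1/\tau$. For any polynomial $\tilde f$ of degree at most four, one such function equals one on the $2\tau$-neighbourhood of $N_{\tilde f}$ and vanishes outside its $3\tau$-neighbourhood. Hence
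\[
\limsup_T\ \sup_{i,\,\theta,\,\tilde f}\ P\big(\dist(-\nabla G^\circ(\theta),N_{\tilde f})\le2\tau\;\big|\;\iota=i\big)\le\delta .
\]
Now $(\vartheta,f)$ is a function of $F$, and $|z+\nabla G^\circ(\vartheta)|=o_P(1)$. By asymptotic independence, the events
\[
\Omega_T=\Omega_T^0\cap\{\dist(z,N_f)>\tau\}
\]
satisfy $\liminf P(\Omega_T)\ge1-3\delta$.

\paragraph{Step 6: the quadratic expansion}
Put $\Sigma_T=\rho D^2\varphi_f(z)$ on $\Omega_T$ and $\Sigma_T=0$ elsewhere. Then $0\preceq\Sigma_T\preceq\rho C_*I_p$. On $\Omega_T$, the ball of radius $\tau$ about $z$ lies in $\mathcal Q\setminus N_f$. We can therefore expand \eqref{eq:Phi} to second order, with an error of at most $\rho C_*|w|^3/s$ for $|w|\le\tau s$.

The functions $U_T^*$ and $\Phi$ differ by an affine function, and $U_T^*(0)=0$. So there is a random vector $v_T$ such that, on $\Omega_T$ and uniformly for bounded $w$,
\[
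U_T^*(w)=\langle v_T,w\rangle+\tfrac12w'\Sigma_Tw+o_P(1).
\]
Since $U_T^*\ge0$, taking $w=-\varepsilon v_T/|v_T|$ gives $|v_T|\le\frac12\rho C_*\varepsilon+o_P(1)$ for each $\varepsilon>0$. Thus $v_T=o_P(1)$ on $\Omega_T$, which proves the first claim. If $K$ has length zero, let $\rho\to0$ and then $\delta\to0$ to obtain the second.
\end{proof}

\subsection{Completion of the proof}\label{app:transfer}

Fix $\delta>0$. By \ref{C1}, Markov's inequality and the Arzel\`a--Ascoli theorem, there is a compact subset of $C^4(\Theta)$ that contains $\bar L_T$ with probability at least $1-\delta$, for every $T$. We have also seen that $\dist(\hth,K)=o_P(1)$.

By Lemma~\ref{lem:B3} and a diagonal argument, there are numbers $\varepsilon_T\to0$ and events $\Omega_T'$, with $\liminf P(\Omega_T')\ge1-4\delta$, on which $\bar L_T$ lies in this compact set and
\[
\dist(\hth,K)\le\varepsilon_T,\qquad \sup_{|w|\le1/\varepsilon_T}\big|U_T^*(w)-\tfrac12w'\Sigma_Tw\big|\le\varepsilon_T .
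\]
The matrices $\Sigma_T$ are uniformly bounded, and we can take $\Sigma_T=0$ if $K$ has length zero.

Pick one sample point from each $\Omega_T'$. The resulting deterministic sequence of functions satisfies \ref{B1}, \ref{B2}(a) and \ref{B3}, so Appendix~\ref{app:path} applies to it. The points were arbitrary. Hence the bounds and limits in Theorem~\ref{th:path}(i)--(iii) hold uniformly over $\Omega_T'$, since otherwise we could pick a sequence of points violating them.

The same argument applies to (iv). For each $\varepsilon>0$ there is $\varepsilon'>0$ such that, on $\Omega_T'$ and for large $T$, if one of the three quantities is below $\varepsilon'$ then all three are below $\varepsilon$. All three tend to zero uniformly on $\Omega_T'$ if $\Sigma_T=0$, or if $p=1$, where $\kappa_T=0$. Letting $\delta\to0$ proves the theorem. \qed

\section{Proofs of the remaining results}\label{app:rest}

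\subsection{Proof of Corollary~\ref{cor:iid}}

Assumption~\ref{C1} follows from dominated convergence, \ref{C2} is trivial, and \ref{C3} follows from compactness.

Suppose that \ref{C4} fails. Then there are pairs $\theta_n\ne\theta_n'$, converging to points $\theta,\theta'\in K$, such that
\[
\Var\{\ell_1(\theta_n)-\ell_1(\theta_n')\}/|\theta_n-\theta_n'|^2\to0 .
\]
If $\theta\ne\theta'$, then $\ell_1(\theta)-\ell_1(\theta')$ has zero mean and zero variance. If $\theta=\theta'$, the same is true of $\langle e,\nabla\ell_1(\theta)\rangle$, where $e$ is a limit point of $(\theta_n-\theta_n')/|\theta_n-\theta_n'|$. Both cases contradict the hypotheses.

Now let $K$ be a manifold as stated, and let $\theta^\circ$ be a point of $K$ nearest to $\hth$. The matrix $D^2R(\theta^\circ)$ vanishes on the tangent space. It is uniformly positive definite on the normal space, which contains $\hth-\theta^\circ$. With probability tending to one, $\nabla L_T(\hth)=0$, so Lemma~\ref{lem:mix}(i) gives $\nabla R(\hth)=O_P(T^{-1/2})$. Since $|\hth-\theta^\circ|=o_P(1)$, it follows that $|\hth-\theta^\circ|=O_P(T^{-1/2})$. Using Lemma~\ref{lem:mix}(i) again,
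\[
H_T=TD^2R(\theta^\circ)+O_P(\sqrt T).
\]
Thus $\lambda_{k+1},\dots,\lambda_p$ are of exact order $T$, and $\lambda_k=O_P(\sqrt T)$. By Theorem~\ref{th:main}, $\lambda_1,\dots,\lambda_k$ are of exact order $\sqrt T$ in probability. The vectors $e_1,\dots,e_k$ are within $o_P(1)$ of the tangent space, and $D^2R(\theta^\circ)e_l=(\lambda_l/T)e_l+o_P(1)$.

Differentiating the identity $\nabla R=0$ twice along curves in $K$ and polarizing gives
\[
D^3R[v,v',\cdot]=-D^2R[\II(v,v'),\cdot]
\]
for tangent vectors $v,v'$. By the law of large numbers in $C^4(\Theta)$, $D^3L_T(\hth)/T=D^3R(\theta^\circ)+o_P(1)$. Therefore, for $i,j\le k<l$,
\[
D^3L_T(\hth)[e_i,e_j,e_l]=-\lambda_l\langle\II(e_i,e_j),e_l\rangle+o_P(T).
\]
Dividing by $\sqrt{\lambda_i\lambda_j\lambda_l}$, which is of exact order $T$ in probability, proves \eqref{eq:II}.

If the second fundamental form vanishes at no point, its norm is bounded below on the compact set $K$. Then \eqref{eq:II} shows that $\kappa_T$ is bounded away from zero in probability. By the last paragraph of Appendix~\ref{app:transfer}, so is $\Delta_T$. \qed

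\subsection{Proof of Theorem~\ref{th:tilt}}

Condition on the data and put $n=\lceil A_T\rceil$. The perturbed loss has the same law as the sum of the independent functions
\[
\ell_{T,t}(\theta)=L_T(\theta)/n-\sigma(A_T/n)^{1/2}\langle\zeta_t,\theta\rangle,\qquad t=1,\dots,n,
\]
where the $\zeta_t$ are IID $\mathcal N(0,I_p)$. This triangular array satisfies \ref{C1} by relative compactness, \ref{C2} by independence and \ref{C3} by hypothesis. For large $T$ it satisfies \ref{C4} with $c_0=\sigma^2/2$. Appendix~\ref{app:main} gives the conclusions conditionally on almost every data sequence, and dominated convergence removes the conditioning. \qed

\end{document}
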